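# Secure Summation Needs Structure: Tight Black-Box Lower Bounds for Mixnets and Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients who share no keys can sum their vectors privately in one round if they have a mixnet or a trusted committee. The S5 protocol of Hartmann and West does this with two honest clients, at the price of $L/2$ anonymous seeds for an $L$-bit vector. Later protocols use the trusted resource far less, but rely on algebraic assumptions. We prove that generic cryptography cannot replace these assumptions. With $h$ honest clients, $k$ anonymous messages per client and a committee that reads $\rho$ bits, every one-shot protocol in the random oracle model satisfies
$$hk\log h+\rho\ \ge\ (h-1)L-1.$$
Up to lower-order terms, this many messages already suffice without any cryptography. The bound extends to black-box use of public-key encryption and oblivious transfer. For protocols with short keys and unlimited interaction, we prove a trade-off between anonymous messages and generator calls. When generator outputs are long, its two optimal endpoints are S5 and pairwise masking. Finally, we show that low-density subset sum escapes the one-shot bound, with a number of messages independent of $L$.

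## 1 Introduction

Federated learning and private statistics both come down to adding long vectors held by parties who have never met. The easiest protocols to deploy are *one-shot*: the clients share no keys, and each speaks once. Such a protocol needs a trusted resource, usually a mixnet that hides who sent which message or a committee that helps the server remove masks. This resource is much more expensive than an ordinary upload, so its use should not grow with the length of the vectors.

Cryptography has a standard remedy for this situation: use the expensive resource on a short seed, and let a pseudorandom generator do the rest. Hybrid encryption and the extension of oblivious transfer work this way. This paper asks whether such a remedy exists for summation.

**Previous work.** In S5 [14], a client masks an $L$-bit summand with $L/2$ pseudorandom vectors and sends their seeds through a mixnet. The seeds make the messages shorter, but not fewer. For statistical privacy, $\Omega(L/\log h)$ messages are necessary with $h$ honest clients [11]. That bound says nothing about computational privacy, and cheaper protocols exist under assumptions from coding theory, lattices and number theory [4, 5, 9, 19]. We know of no earlier result that rules out similar savings from a hash function or from public-key encryption.

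**Contributions.** We rule them out, with tight leading constants. Theorem 1, our main result, covers all one-shot protocols in the random oracle model. Theorem 2 covers protocols with short keys and any number of rounds. The table lists the consequences for $N$ clients and an oracle with $w$-bit outputs, up to lower-order terms.

| Setting | Lower bound | Matched by |
|---|---|---|
| One-shot, mixnet, two honest clients | $L/2$ messages per client | S5 [14] |
| One-shot, mixnet, $h$ honest clients | $(1-1/h)L/\log h$ messages per client | Split-and-mix [2], as $h\to\infty$ |
| One-shot, committee, all clients honest | Committee reads $(N-1)L$ bits | Expanding every client's seed, as $N\to\infty$ |
| Short keys, interaction, two honest clients, $N=o(w)$ | Some client reads $(N-1)L$ oracle bits | Pairwise masks [6] |

Theorem 3 is a complementary upper bound. By chaining subset sums, it reduces the number of anonymous messages to $4\lambda$ for security parameter $\lambda$.

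**Properties of the main bound.**

- It does not restrict the form of the protocol or the length of its messages. Direct communication with the server is free.
- The adversary follows the protocol. Its only additional oracle calls come from running the client software on dummy inputs.
- The attack recovers information about the summands: it narrows them down to $2^{hk\log h+\rho}$ candidates.
- It applies to fully black-box constructions from one-way functions, collision-resistant hashing, public-key encryption and semi-honest oblivious transfer.

**Organization of the paper.** Sec. 2 reviews related work and Sec. 3 fixes the model. Secs. 4 and 5 contain the lower bounds, and Sec. 6 the subset sum protocol. Sec. 7 evaluates the bounds for federated learning. Sec. 8 says what remains open, and Sec. 9 concludes. The two technical lemmas are proved in the appendices.

## 2 Related Work

Summation over anonymous channels goes back to the split-and-mix protocol of Ishai et al. [18], whose analysis was sharpened in [2, 11]. The closest lower bound is that of Ghazi et al. [11], who count the ways of attributing messages to senders. We reuse this count. Their argument needs a client's messages to determine its summand. This fails in our model, where a summand may be encrypted under oracle entries that the adversary cannot find.

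Among computationally private protocols, Gascón et al. [9] improve on split-and-mix using learning parity with noise and a conjecture on syndrome decoding. OPA [19], Willow [4] and the protocol of Bitzer et al. [5] use key-homomorphic masks, so that a committee only handles short keys. Our protocol in Sec. 6 follows this known pattern. Alamati et al. [1] show that key-homomorphic weak pseudorandom functions imply public-key encryption. Their result concerns one tool for summation, whereas ours concerns the task itself.

Learning likely oracle queries in advance is due to Impagliazzo and Rudich [17] and Barak and Mahmoody [3]. Their methods were extended to secure computation in [13, 21] and to the round complexity of extending oblivious transfer in [8]. Haitner et al. [12] compare a shared oracle with independent private ones, as we do. The eavesdroppers of [3, 17] choose their queries after seeing who sent each message. Our adversary faces exponentially many possible attributions and cannot run an eavesdropper for each. The new ingredient, Lemma 2, needs no additional queries that depend on the messages. Hoover et al. [15] study whether random oracles reduce the communication of secure computation with correlated randomness. We leave ordinary communication unlimited and bound other resources.

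Optimality results for masks are known when keys are uniformly random and shared by groups of clients [24], and for conversions of replicated secret shares [7]. Theorem 2 imposes no such format. Its proof compares the execution with a conditionally independent one, in the spirit of Tyagi and Watanabe [23].

## 3 Problem Definition

Each of $N$ clients holds a summand $s_i\in\mathcal X\subseteq\mathbb Z_{2^m}^d$, and a server wants $\sum_i s_i$. We write $L=dm$ and take logarithms to base 2. For $2\le h\le N$, let $h\mathcal X$ be the set of sums of $h$ elements of $\mathcal X$, and put
$$R_h=h\log|\mathcal X|-\log|h\mathcal X|.$$
This measures how much of $h$ summands their sum leaves hidden.

For the full group, $R_h=(h-1)L$. The preprocessing of S5 reserves carry bits and uses $\mathcal X_0=\{0,\dots,2^{\tilde m}-1\}^d$ with $m=\tilde m+\lceil\log N\rceil$. For this domain, $R_h\ge d((h-1)\tilde m-\log h)$.

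All parties can call a uniformly random function $O$ from a finite set of *positions* to $\{0,1\}^w$. An *entry* is a position together with its value.

**One-shot protocols.** Besides the server there may be a committee, which we treat as a single incorruptible party. All parties have independent coins. A protocol has three phases.

1. *Preparation.* The server and the committee interact and publish parameters $p$.
2. *Encoding.* From $p$, $s_i$, its coins and $O$, client $i$ computes its messages $M_i$. These consist of a direct message to the server, a private message to the committee, and a multiset of at most $k$ anonymous messages. The mixnet gives the server the multiset of all anonymous messages.
3. *Aggregation.* The server and the committee interact, and the server outputs a vector.

Each party makes at most $q\ge1$ oracle calls. The committee has *load* $\rho$ if its coins, its private messages from clients and the oracle answers it reads can together be written as a string of $\rho$ bits. Messages between the server and the committee are not counted. Without a committee, $\rho=0$.

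**Goal and adversarial model.** A protocol has *error* $\eta$ if, on independent uniform summands, the output differs from the sum with probability at most $\eta$.

The adversary controls the server and all clients outside a set $\mathcal H$ of $h$ honest clients. It follows the protocol and may make $Q$ additional oracle calls. Its view $V$ consists of all inputs, coins, messages and entries it sees.

The protocol is *$(h,Q,\varepsilon)$-private* if the following holds for every such $\mathcal H$ and adversary. Any two tuples of summands that agree outside $\mathcal H$ and have the same sum give views at statistical distance at most $\varepsilon$. Probabilities include the choice of $O$. As usual for black-box bounds, only the adversary's oracle calls are limited.

Both lower bounds use privacy only through the next lemma. We write $s_{\mathcal H}=(s_i)_{i\in\mathcal H}$.

**Lemma 1.** *Run an $(h,Q,\varepsilon)$-private protocol on independent uniform summands. If $\Lambda(V)$ is a list of at most $2^r$ tuples, then*
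$$\Pr[s_{\mathcal H}\in\Lambda(V)]\le\varepsilon+2^{r-R_h}.$$
*Moreover, $H(s_{\mathcal H}\mid V)\ge(1-\varepsilon)R_h-2$.*

*Proof.* Let $F$ be the set of tuples that agree with $s=(s_1,\dots,s_N)$ outside $\mathcal H$ and have the same sum. Draw $s'$ uniformly from $F$, and let $V'$ be the view in a fresh execution on $s'$. By privacy, $(s,V)$ and $(s,V')$ are $\varepsilon$-close. Given $(s',V')$, the tuple $s$ is uniform on $F$. Hence
$$\Pr[s_{\mathcal H}\in\Lambda(V')]\le2^r\,\mathbb E\frac1{|F|}=2^r\frac{|h\mathcal X|}{|\mathcal X|^h}=2^{r-R_h}.$$
Now apply the first claim to the list of tuples with conditional probability at least $2^{-r}$. It shows that $-\log\Pr[s_{\mathcal H}\mid V]$ exceeds $r$ with probability at least $1-\varepsilon-2^{r-R_h}$. Integrating over $0\le r\le R_h$ gives the second claim. ∎

## 4 Lower Bound for One-Shot Summation

### 4.1 Overview

**Theorem 1.** *Suppose a one-shot protocol has error at most $1/(8h)$ and is $(h,Q,1/4)$-private for $Q=288h^7q^4$. Then*
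$$hk\log h+\rho\ \ge\ R_h-1.$$
*In particular, summation over $\mathbb Z_{2^m}^d$ with two honest clients and no committee needs $k\ge(dm-1)/2$.*

**Intuition.** Imagine an observer who knows the sender of every message and sees everything the server and the committee read. We show that the honest summands are still nearly independent for this observer. But the observer knows their sum, and independent variables with a known sum are each known. So the observer knows every summand, and the adversary lacks only $hk\log h+\rho$ bits of the observer's knowledge.

The last step is specific to summation, and seeds do help with other tasks. Suppose that one client decides whether the server may read another client's long file. The owner can upload the file encrypted and feed only the key into a summation. The deciding client then adds either zero or a random mask.

We describe the attack in Sec. 4.2 and complete the proof in Sec. 4.3. Sec. 4.4 adds public-key primitives, and Sec. 4.5 shows that the bound is tight.

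### 4.2 Decoupling the Clients

Let the summands be independent and uniform. After seeing $p$, the adversary performs $t$ *dry runs* for each $i\in\mathcal H$. A dry run executes the encoder of client $i$ with the real oracle, a fresh uniform summand and fresh coins. Its messages are discarded. The adversary makes no other additional calls.

Let $\Pi$ record the preparation, the encodings of the corrupted clients and the dry runs, including their inputs, coins and entries. We also put all coins of the server and the committee into $\Pi$. The observer's knowledge is
$$Y=\big(\Pi,\ (M_i)_{i\in\mathcal H},\ \text{the entries read during aggregation}\big).$$

**Lemma 2.** *Let $0<\delta\le1$ and $t\ge2h^4q^3/\delta^2$. Then $(s_{\mathcal H},Y)$ is within statistical distance $\delta$ of a distribution in which the summands $s_i$, $i\in\mathcal H$, are independent given $Y$.*

The proof is in Appendix A. It gives every honest client a private copy of the oracle. Each call during aggregation is answered from the copy of the client who most likely made the same call. If this guess were often wrong, two clients would often make the same call outside the dry runs, which is unlikely.

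### 4.3 Recovering the Summands

*Proof of Theorem 1.* Take $\delta=1/(12h)$ and $t=288h^6q^3$. The dry runs cost at most $htq=Q$ calls. Write $\Pr'$ for the distribution from Lemma 2.

The value of $Y$ determines the server's output and the corrupted summands. Let $y(Y)$ be the output minus the corrupted summands. Then
$$\Pr{}'\Big[\sum_{i\in\mathcal H}s_i=y(Y)\Big]\ge1-\eta-\delta.$$
Let $g_i(Y)$ be a most likely value of $s_i$ given $Y$ under $\Pr'$, chosen arbitrarily if $Y$ has probability zero. Once the other honest summands are fixed, only one value of $s_i$ gives the sum $y(Y)$. By conditional independence,
$$\Pr{}'\Big[\sum_{j\in\mathcal H}s_j=y(Y)\ \Big|\ Y\Big]\le\Pr{}'[s_i=g_i(Y)\mid Y].$$
So each $g_i$ errs with probability at most $\eta+\delta$ under $\Pr'$. In the real execution, all $g_i$ are therefore correct with probability at least
$$1-h(\eta+\delta)-\delta\ \ge\ 3/4.$$

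The adversary can reconstruct $Y$ from its view and two missing pieces:

- the senders of the at most $hk$ honest anonymous messages, for which there are at most $h^{hk}$ possibilities;
- the $\rho$-bit string containing the committee's coins, private messages and oracle answers.

Given the second piece, it replays the committee's computation and so learns which positions the committee called. This reconstruction makes no oracle calls.

The adversary tries every value of the two pieces and lists the resulting tuples $(g_i(Y))_{i\in\mathcal H}$. The list has size at most $2^r$ for $r=hk\log h+\rho$, and it contains $s_{\mathcal H}$ with probability at least $3/4$. Lemma 1 gives $3/4\le1/4+2^{r-R_h}$, so $r\ge R_h-1$. ∎

The same attack shows that the logarithmic communication overhead of S5 cannot be removed.

**Corollary 1.** *In Theorem 1, let $h=2$, $\rho=0$ and $\mathcal X=\mathbb Z_{2^m}^d$. If each client's anonymous messages are nonempty strings of total length at most $B$, then $B=\Omega(L\log L)$.*

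*Proof.* An attribution is a submultiset of the honest anonymous messages. There are fewer than $2\sqrt B$ distinct strings of length at most $\frac12\log B$, and each occurs at most $2B$ times. At most $4B/\log B$ messages are longer. The proof above therefore applies with $r=2\sqrt B\log(2B+1)+4B/\log B$, and gives $r\ge L-1$. ∎

### 4.4 Public-Key Encryption Does Not Help

Take $w=1$. For each length $n$, use disjoint parts of $O$ as functions $\mathsf{Hash}$, $\mathsf{Gen}$, $\mathsf{Tag}$ and $\mathsf{Pad}$ with $n$-bit outputs. Secret keys, plaintexts and encryption coins have $n$ bits, and $pk=\mathsf{Gen}(sk)$. Define
$$\mathsf{Enc}(pk,\mu;u)=\big(\tau,\ \mu\oplus\mathsf{Pad}(pk,\tau)\big)\quad\text{with }\tau=\mathsf{Tag}(pk,u),$$
$$\mathsf{Dec}(sk,(\tau,c))=c\oplus\mathsf{Pad}(\mathsf{Gen}(sk),\tau).$$
All parties, including the adversary, are now restricted to the interface $(\mathsf{Hash},\mathsf{Gen},\mathsf{Enc},\mathsf{Dec})$.

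The pad of a challenge ciphertext can be reached only through a preimage of $pk$ under $\mathsf{Gen}$ or of $\tau$ under $\mathsf{Tag}(pk,\cdot)$. Polynomially many calls find one with negligible probability, so the encryption is secure. Public keys are indistinguishable from uniform strings, which also yields semi-honest oblivious transfer [10].

**Corollary 2.** *Theorem 1 and Corollary 1 remain true when the protocol and the adversary are restricted to this interface, with $q$ and $\rho$ measured in the underlying calls to $O$.*

*Proof.* The protocol is in particular a protocol relative to $O$. The attack only executes code of the protocol, so it only uses the interface. It does need to know the entries of $O$ behind its own calls, and the interface reveals them. This is immediate for $\mathsf{Hash}$ and $\mathsf{Gen}$. The input and output of $\mathsf{Enc}$ determine its $\mathsf{Tag}$ and $\mathsf{Pad}$ entries. Those of $\mathsf{Dec}$ determine its entries after one call to $\mathsf{Gen}(sk)$, which we may regard as part of the $\mathsf{Dec}$ call. ∎

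A fully black-box construction, instantiated with this interface, is secure against adversaries that make polynomially many calls [17, 22]. The bounds therefore hold for all such constructions from one-way functions, collision-resistant hashing, public-key encryption and semi-honest oblivious transfer.

### 4.5 Tightness

**Two honest clients.** Consider S5 with $K$ uniform noise vectors per client. Its privacy follows from the hashing argument of [18]. List the honest noise vectors $b_1,\dots,b_{2K}$ in random order. The set $J$ of those belonging to the first client is a uniform $K$-subset, independent of the list, and $J\mapsto\sum_{j\in J}b_j$ is a universal hash function.

By the leftover hash lemma, the list and the first masked summand are jointly within $\frac12\big(2^L/\binom{2K}{K}\big)^{1/2}$ of uniform. Together with the sum, they determine the second masked summand. So $K=L/2+\sigma+O(\log(L+\sigma))$ gives statistical privacy $2^{-\sigma}$.

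**Many honest clients.** Balle et al. [2] obtain statistical privacy $2^{-\sigma}$ with $\lceil(2\sigma+L)/(\log h-\log e)+2\rceil$ messages. This matches Theorem 1 within a factor $1+o(1)$ when $h\to\infty$ and $\sigma+\log h=o(L)$.

**Committees.** Each client can mask its summand using one seed and send that seed to the committee. The committee expands all seeds and returns the total mask. For long vectors its load is about $NL$, against the lower bound $(N-1)L-1$ for $h=N$.

## 5 Lower Bound with Keys and Interaction

Shared keys make the mixnet unnecessary. In the protocol of Bonawitz et al. [6], every two clients expand a common key into a mask that one adds and the other subtracts. Each client then generates $(N-1)L$ pseudorandom bits. We show that this cost is inherent.

An *interactive protocol* may have any number of rounds. Clients exchange direct messages with the server, which may relay them, and each client sends at most $k$ anonymous messages in total. Each client makes at most $q$ oracle calls, while the server may make any number.

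In place of the committee there is a trusted *dealer*. It sees all summands, all coins and the whole oracle. On a fixed schedule it sends private messages to the parties, $\zeta$ bits in total. This covers both key distribution and ideal key agreement.

**Theorem 2.** *Every $(2,0,\varepsilon)$-private interactive protocol with error $\eta$ satisfies*
$$2k+\frac{wq}{N-1}+2q+2\zeta\ \ge\ (1-\varepsilon)R_2-2\eta L-4.$$
*If the clients receive messages only from the dealer and the server makes no oracle calls, the term $2q$ can be dropped.*

**Intuition.** An oracle entry helps a pair of honest clients if both read it and nobody else does. Each entry can do this for only one pair, and every pair needs $L$ bits.

Fix an honest pair and let the summands be independent and uniform. Let $Y$ consist of the adversary's view $V$, all messages of the dealer, and the senders of the anonymous messages. Let $X_{ij}$ count the positions read by both honest clients $i,j$ and by no other client or the server.

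**Lemma 3.** *We have $I(s_i;s_j\mid Y)\le\zeta+2q+w\,\mathbb E X_{ij}$. Under the additional hypothesis of Theorem 2, the term $2q$ can be dropped.*

The proof is in Appendix B.

*Proof of Theorem 2.* The adversary makes no additional calls, so the execution does not depend on which pair is honest. A position is counted by at most one $X_{ij}$, and it then accounts for two client calls. Hence $\sum_{i<j}X_{ij}\le Nq/2$, and some pair has $\mathbb EX_{ij}\le q/(N-1)$. Fix this pair.

Given $V$, there are at most $2^{2k+\zeta}$ possible values of $Y$. By Lemma 1,
$$(1-\varepsilon)R_2-2\ \le\ H(s_i,s_j\mid V)\ \le\ 2k+\zeta+H(s_i,s_j\mid Y).$$
Furthermore,
$$H(s_i,s_j\mid Y)=I(s_i;s_j\mid Y)+H(s_i\mid s_j,Y)+H(s_j\mid s_i,Y).$$
The value of $Y$ determines $s_i+s_j$ except with probability $\eta$. By Fano's inequality, each of the last two terms is at most $1+\eta L$. Lemma 3 completes the proof. ∎

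**Tightness.** Take the full group, $\zeta=o(L)$ and $\varepsilon,\eta=o(1)$. If $N=o(w)$, the bound reads
$$2k+\frac{wq}{N-1}\ge(1-o(1))L.$$
Using S5 without seeds on some coordinates and pairwise masks on the others attains this line, up to rounding to whole oracle calls and provided that the pairwise keys have total length $o(L)$.

For arbitrary $w$ and $k=o(L)$, a client needs $\Omega(\min\{N,w\})$ times as many calls as it takes to encrypt its summand once. For zero-sum noise generated locally from short keys, the last sentence of Theorem 2 gives the tight factor $N-1$ for all $N$ and $w$.

## 6 Proposed Solution: Chained Subset Sums

Theorem 1 leaves room for assumptions with additive structure. The one that Hartmann and West chose, subset sum, is enough if it is used at lower density.

**Assumption $\mathrm{SS}(\lambda,\ell)$.** For uniform $a\in\mathbb Z_{2^\ell}^{\lambda}$ and $x\in\{0,1\}^\lambda$, polynomial-size circuits cannot distinguish $(a,\langle a,x\rangle)$ from uniform.

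For $\ell=c\lambda$ with constant $c>1$, this follows from the one-wayness of subset sum with the same parameters [16]. Lengths $\ell=\Theta(\lambda\log\lambda)$ are also a standard assumption [20].

**Theorem 3.** *Fix $\gamma>0$, let $m\le\lambda$, and let $N$ and $d$ be polynomial in $\lambda$. Assume $\mathrm{SS}(\lambda,\ell)$ for the length $\ell=O(\lambda\log N)$ defined below. Then there is an error-free one-shot protocol for summands in $\mathcal X_0$, without a committee, that is computationally private with two honest clients. Each client sends at most $4\lambda$ anonymous messages, and $(1+\gamma)L+O(\lambda\log\lambda)$ bits in total.*

### 6.1 Protocol

**Main idea.** Each block of the summand is masked by a subset sum and carries the subset for the next block. Only the first subset goes through the mixnet.

Set
$$n=4\lambda,\quad b=\lceil\log(N+1)\rceil,\quad f=\Big\lceil\frac{nb}{\gamma m}\Big\rceil,\quad\ell=fm+nb,\quad T=\lceil d/f\rceil.$$
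The public parameter is a uniform $a\in\mathbb Z_{2^\ell}^n$. Client $i$ proceeds as follows.

1. Split $s_i$ into $T$ blocks of $f$ entries, padding with zeros. Draw uniform $x_{i,1},\dots,x_{i,T}\in\{0,1\}^n$ and set $x_{i,T+1}=0$.
2. For each $\tau\le T$, form an $\ell$-bit integer $z_{i,\tau}$ that holds block $\tau$ in $m$-bit fields and $x_{i,\tau+1}$ in $b$-bit fields.
3. Send all $c_{i,\tau}=z_{i,\tau}+\langle a,x_{i,\tau}\rangle\bmod2^\ell$ directly to the server.
4. Send each index $j$ with $x_{i,1}[j]=1$ through the mixnet.

By counting indices, the server obtains the integer vector $\sum_ix_{i,1}$. Given $\sum_ix_{i,\tau}$, it computes
$$\sum_iz_{i,\tau}=\sum_ic_{i,\tau}-\Big\langle a,\sum_ix_{i,\tau}\Big\rangle\bmod2^\ell.$$
No field overflows. This therefore reveals both block $\tau$ of the sum and $\sum_ix_{i,\tau+1}$.

### 6.2 Communication Cost

Since $\ell\le(1+\gamma)fm$, the direct messages have length $T\ell\le(1+\gamma)L+\ell$. There are at most $n$ anonymous messages, each of $\lceil\log n\rceil$ bits.

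### 6.3 Privacy Guarantee

Let clients 1 and 2 be honest, and give the adversary all vectors $u_\tau=x_{1,\tau}+x_{2,\tau}$. Conditioned on these, the bits of $x_{1,\tau}$ on $J_\tau=\{j:u_\tau[j]=1\}$ are uniform and independent, also across different $\tau$. By Hoeffding's inequality, $|J_\tau|\ge\lambda$ except with probability $e^{-\lambda/2}$.

The sum $c_{1,\tau}+c_{2,\tau}$ is determined by $a$, the vectors $u_\tau,u_{\tau+1}$ and $s_1+s_2$. So the honest part of the view is an efficient function of
$$\big(a,\ (u_\tau)_\tau,\ s_1+s_2,\ (c_{1,\tau})_\tau\big).$$

In this tuple, replace $c_{1,1},\dots,c_{1,T}$ by uniform values, in that order. At step $\tau$ the earlier ciphertexts are already uniform, so the free bits of $x_{1,\tau}$ occur only in $\langle a,x_{1,\tau}\rangle$.

A reduction samples all $u_\tau$ first and embeds a challenge for $\mathrm{SS}(\lambda,\ell)$ in the first $\lambda$ indices of $J_\tau$. It samples everything else itself. A real challenge gives the distribution before step $\tau$, and a uniform one gives the distribution after it.

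After $T$ steps the tuple depends on the honest summands only through $s_1+s_2$. This proves Theorem 3. ∎

## 7 Consequences for Federated Learning

Consider model updates with $10^6$ entries that range over $\mathbb Z_{2^{32}}$. With two honest clients, every black-box one-shot mixnet protocol needs 16 million anonymous messages per client. With 1000 honest clients and a committee in place of the mixnet, the committee must read about 4 GB of messages and generator output.

Sparsifying gradients reduces $L$, but the costs remain linear in what is left. To make them independent of the model size, a one-shot protocol must go beyond black-box use of the primitives in Sec. 4.4.

## 8 Limitations

The lower bounds concern adversaries with few oracle calls and unlimited running time. They do not exclude non-black-box constructions from one-way functions, and we do not treat quantum protocols.

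Theorem 1 counts the oracle answers that the committee reads, so it bounds the committee's work. We do not know whether a committee that communicates little but computes a lot can do better.

For general interactive protocols, Theorem 2 is tight only when $N=o(w)$, or up to a constant factor when $N=O(w)$. Removing the term $2q$ is open.

The protocol of Sec. 6 needs honestly sampled public parameters. Like S5, it does not survive a client that stops halfway through sending.

## 9 Conclusion

For one-shot summation, hash functions and generic public-key encryption save essentially no anonymous messages over statistically private protocols. The $dm/2$ seeds of S5 are optimal among all black-box protocols for two honest clients. With keys and interaction, the messages can be traded for generator calls, but for long generator outputs only at the rate of pairwise masking. An additive assumption such as subset sum removes both costs.

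## Appendix A: Proof of Lemma 2

Nothing in $\Pi$ depends on the honest encodings, so we may generate $\Pi$ first. Let $S$ be the set of positions it contains. Given $\Pi$, the oracle is uniform outside $S$.

For $i\in\mathcal H$, let $A_i$ be the set of positions outside $S$ that client $i$ calls. A *collision* is the event that two of the sets $A_i$ intersect.

**Step 1: Collisions are rare.** Fix $O$, $p$, two honest clients $i\ne j$ and a position $x$. Let $\theta$ be the probability that a run of client $j$ calls $x$. The real run and the $t$ dry runs of client $j$ are independent and identically distributed. They are also independent of the real run of client $i$. Therefore
$$\Pr[x\in A_i\cap A_j]\le\Pr[i\text{ calls }x]\,\theta(1-\theta)^t\le\frac{\Pr[i\text{ calls }x]}{t}.$$
Summing over positions and pairs, the probability $\kappa$ of a collision satisfies
$$\kappa\le\binom h2\frac qt\le\frac{\delta^2}{4h^2q^2}.$$

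**Step 2: The split experiment.** Generate $\Pi$ as in the real experiment. For each $i\in\mathcal H$, independently draw a uniform function $O_i$ that agrees with $\Pi$ on $S$. Run client $i$ with oracle $O_i$, and define $A_i$ as before.

Then run the aggregation phase. A call to a position in $S$, or to a position already called in this phase, receives the recorded answer. Every other call is *new*.

Let $Y_\tau$ consist of $\Pi$, the honest messages $(M_i)_{i\in\mathcal H}$ and the answers to the first $\tau$ new calls. It determines the next new call $x$, if there is one. Put
$$\pi_i=\Pr[x\in A_i\mid Y_\tau],$$
with probabilities taken in the split experiment as defined so far. Let $i^*$ be the least index that maximizes $\pi_i$, and answer the call with $O_{i^*}(x)$. The call is *misrouted* if $x\in A_i$ for some $i\ne i^*$.

**Step 3: The split experiment preserves independence.** Let $U_i$ consist of $s_i$, the coins of client $i$ and the whole function $O_i$. Given $\Pi$, the $U_i$ are independent, and $M_i$ and $A_i$ are functions of $U_i$.

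Each new answer is a function of a single $U_{i^*}$, where both $i^*$ and the position are determined by $Y_\tau$. By induction, given $\Pi$, fixing $Y_\tau$ imposes a separate condition on each $U_i$. Hence the $U_i$ are independent given $Y_\tau$, for every $\tau$. In particular, the summands are independent given the final value $Y$.

**Step 4: Misrouting is rare.** Consider an outcome of the encoding phase without a collision. In both experiments, its probability given $\Pi$ is the probability of its summands and coins times $2^{-w\sum_i|A_i|}$. So a collision has the same probability $\kappa$ in the split experiment.

Consider the new call $x$ determined by $Y_\tau$. For $i\ne i^*$, Step 3 gives
$$\pi_i^2\le\pi_i\pi_{i^*}=\Pr[x\in A_i\cap A_{i^*}\mid Y_\tau]\le\Pr[\text{collision}\mid Y_\tau].$$
By a union bound and Jensen's inequality, this call is misrouted with probability at most
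$$(h-1)\,\mathbb E\sqrt{\Pr[\text{collision}\mid Y_\tau]}\le(h-1)\sqrt\kappa.$$

The server and the committee make at most $2q$ calls. Call an outcome *good* if it has neither a collision nor a misrouted call. The split experiment fails to be good with probability at most
$$\kappa+2q(h-1)\sqrt\kappa\le2qh\sqrt\kappa\le\delta.$$

**Step 5: The experiments agree on good outcomes.** An outcome records $\Pi$, the honest summands and coins, and all oracle answers. In a good outcome of the split experiment, every position outside $S$ is read from at most one of the functions $O_i$.

Its probability given $\Pi$ is thus the probability of its summands and coins times $2^{-w\nu}$, where $\nu$ counts the distinct positions read outside $S$. This is also its probability in the real experiment. The two experiments therefore have statistical distance at most $\delta$, and Step 3 proves the lemma. ∎

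## Appendix B: Proof of Lemma 3

Call the honest clients 1 and 2. Let $v_i$ consist of the summand, coins and oracle entries of client $i$, and let $A_i$ be the set of all positions it reads. Let $C$ be the set of positions read by the server and the other clients. Their entries are part of $Y$, and $X_{12}=|(A_1\cap A_2)\setminus C|$.

Let $P$ be the real distribution of $(Y,v_1,v_2)$. For a given triple, let $\alpha$ be the probability of the summands and coins recorded in it. This is a product over the parties. The triple fixes $O$ on $A_1\cup A_2\cup C$, so
$$P(Y,v_1,v_2)\le\alpha\,2^{-w|A_1\cup A_2\cup C|}.\tag{1}$$

**A reference experiment.** Replace the dealer's messages by uniform bits, and take independent oracles $O_0,O_1,O_2$. The server and the corrupted clients use $O_0$. When honest client $i$ calls a position for the first time, a fresh fair coin decides whether the answer comes from $O_0$ or from $O_i$.

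The experiment *succeeds* if, at the end, each honest client $i$ has used $O_0$ on exactly the positions in $A_i\cap C$. Let $P'(Y,v_1,v_2)$ be the probability of succeeding with this outcome. The total mass of $P'$ is at most 1.

A triple is *consistent* if the following conditions hold.

- The server and the corrupted clients follow their code in $Y$.
- For each $i\in\{1,2\}$, client $i$, run with $v_i$ and the incoming messages in $Y$, makes the calls in $v_i$ and sends the messages that $Y$ attributes to it.
- For each $i\in\{1,2\}$, the entries in $v_i$ agree with those in $Y$ on $A_i\cap C$.

Inconsistent triples have $P'=0$. For a consistent triple, success prescribes $|A_1|+|A_2|$ fair coins, so
$$P'(Y,v_1,v_2)=\alpha\,2^{-\zeta}\,2^{-w|C|}\prod_{i=1}^2 2^{-|A_i|-w|A_i\setminus C|}.\tag{2}$$
No condition and no factor involves both $v_1$ and $v_2$. Hence they are independent given $Y$ under $P'$.

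**Comparison.** Every real triple is consistent. By (1) and (2),
$$\mathbb E_P\log\frac P{P'}\le\zeta+2q+w\,\mathbb EX_{12}.$$
On the other hand, conditional independence under $P'$ gives
$$\mathbb E_P\log\frac P{P'}=I(v_1;v_2\mid Y)+\mathbb E_P\log\frac{P(Y)}{P'(Y)}+\sum_{i=1}^2\mathbb E_P\log\frac{P(v_i\mid Y)}{P'(v_i\mid Y)}.$$
The last three terms are divergences from measures of mass at most 1, so they are nonnegative. Since $s_i$ is part of $v_i$, the first claim follows.

Finally, suppose that clients receive messages only from the dealer and that the server makes no oracle calls. In the reference experiment we can then draw the dealer's messages and run the corrupted clients first. The set $C$ is known before the honest clients start, and they use $O_0$ exactly on $C$, without fair coins. This removes the factors $2^{-|A_i|}$ from (2), and with them the term $2q$. ∎
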